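\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\sig}{\bm\sigma}
\newcommand{\ten}{\bm\tau}
\newcommand{\op}{\mathrm{op}}
\newcommand{\risk}{\mathfrak R}
\newcommand{\Cset}{\mathcal C_{R,\kappa}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}{\par\smallskip\noindent$\bullet$\ }

\title{Sharp Lower Bounds for Tensor PCA under Spectrally Bounded Noise:\\
the Slow Rate and the Coherence Factor at Large Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

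\begin{document}
\maketitle

\begin{abstract}
Aza\"is, Dalmao and De Castro consider a normalized symmetric tensor of order $k\ge3$, dimension $d$, rank at most $R$ and coherence at least $\kappa$. They bound the squared error of its profile maximum likelihood estimator by $4x$, where $x=\sqrt R\,u/(\kappa\lambda)$, $\lambda$ is the signal strength and $u$ bounds the spectral norm of the noise. For matrices an error $O(Ru^2/\lambda^2)$ is achievable, so the first power of $u/\lambda$ and the factor $1/\kappa$ may look like losses of the proof. We show that, at large rank, no estimator avoids either of them if the noise is known only through its spectral norm. For fixed $k\ge3$, $\kappa\in(0,1)$, $x>0$ and $0<\beta<k/2$, the minimax squared error tends to $\min\{1,2x\}$ as $R\to\infty$ with $R\le d^\beta$. At $\kappa=1$ it is $O(x^2)$. In the same limit with $\kappa<1$, an anisotropic Gaussian noise forces a mean squared error of at least $\min\{1,x\}$. These lower bounds do not apply to isotropic Gaussian noise. The hard signals are built from Kronecker powers of a monomial, dual BCH codes, and a few auxiliary coordinates that repair the Gram matrix.
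\end{abstract}

\section{Introduction}

\subsection{The model and the coherence constraint}

Let $\mathcal T(k,d)$ be the space of real symmetric tensors of order $k\ge3$ on $\R^d$, with the Frobenius inner product. Following \citet{ADD}, we observe
\begin{equation}\label{eq:model}
 \bm Y=\lambda\sig^\star+\bm W,\qquad \sig^\star\in\Cset,\quad\lambda>0 .
\end{equation}
For $\kappa\in(0,1]$, the class $\Cset$ consists of the tensors of unit Frobenius norm that can be written with at most $R$ terms as
\begin{equation}\label{eq:class}
 \sig=\sum_j a_j\,t_j^{\otimes k},\qquad t_j\in\mathbb S^{d-1},\qquad
 \lambda_{\min}(\bm G)\ge\kappa^2,\quad\text{where } G_{ij}=\langle t_i,t_j\rangle^k .
\end{equation}
We call $\bm G$ the Gram matrix of the decomposition, which need not be a shortest one. The largest admissible $\kappa$ is the \emph{coherence} of $\sig$. The value $\kappa=1$ means that the $t_j$ are orthonormal. The \emph{profile MLE} $\hat\sig$ is a maximizer of $\langle\bm Y,\cdot\rangle$ on $\Cset$.

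\subsection{The reduction to the spectral norm}

Write $\|\ten\|_\op=\sup_{\theta\in\mathbb S^{d-1}}|\langle\ten,\theta^{\otimes k}\rangle|$. In \eqref{eq:class} one has $\|a\|_2\le1/\kappa$, hence $\|a\|_1\le\sqrt R/\kappa$. This gives the rank-reduction inequality of \citet{ADD}:
\begin{equation}\label{eq:rankred}
 |\langle\ten,\sig\rangle|\le\frac{\sqrt R}{\kappa}\,\|\ten\|_\op,\qquad \sig\in\Cset,\quad\ten\in\mathcal T(k,d).
\end{equation}
They combine it with $\frac\lambda2\|\hat\sig-\sig^\star\|_F^2\le\langle\bm W,\hat\sig-\sig^\star\rangle$ and obtain
\begin{equation}\label{eq:source}
 \|\bm W\|_\op\le u\quad\Longrightarrow\quad\|\hat\sig-\sig^\star\|_F^2\le4x,
 \qquad\text{where}\quad \eps:=\frac u\lambda,\quad x:=\frac{\sqrt R}{\kappa}\,\eps .
\end{equation}
The implication is deterministic. Their noise is isotropic Gaussian, so $\|\bm W\|_\op$ is the supremum $\Gamma_{1,1}$ of the Kostlan--Shub--Smale field, and their tail bounds control the probability that the premise fails.

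We ask how much better the conclusion of \eqref{eq:source} can be made under the same premise. The answer is the minimax error
\begin{equation}\label{eq:risk}
 \risk=\risk(k,d,R,\kappa,\eps):=\inf_{\tilde\sig}\ \sup_{\sig^\star\in\Cset}\ \sup_{\|\bm W\|_\op\le u}\
 \big\|\tilde\sig(\lambda\sig^\star+\bm W)-\sig^\star\big\|_F^2 .
\end{equation}
The infimum is over all maps $\tilde\sig:\mathcal T(k,d)\to\mathcal T(k,d)$, which may depend on every parameter. For $k=2$, the inequality $\|\cdot\|_F^2\le\operatorname{rank}(\cdot)\|\cdot\|_\op^2$ gives $\risk\le8R\eps^2$. We call a bound quadratic in $\eps$ a \emph{fast rate}, and a bound linear in $\eps$ a \emph{slow rate}.

\subsection{Matching lower bounds}

Our main theorem says that, at large rank and over a polynomial range of the other parameters, the bound $4x$ can be improved by a factor of two and no further, unless the zero estimator does better.

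\begin{theorem}[Minimax error]\label{thm:main}
Let $k\ge3$. For all values of the parameters,
\begin{equation}\label{eq:upper}
 \risk\le\min\big\{1,\ 2x,\ 2^{k+1}R^{k-1}\eps^2\big\}.
\end{equation}
Let $0<\beta<k/2$, and let $c=c(k,\beta)>0$ be given by \eqref{eq:c}. For every $\delta\in(0,1)$ there is $R_0(k,\beta,\delta)$ such that, if $R_0\le R\le d^\beta$, $0<\kappa\le1-\delta$ and $\eps>0$, then
\begin{equation}\label{eq:lower}
 \risk\ge(1-\delta)\min\big\{1,\ 2x,\ R^{1+c}\eps^2\big\}.
\end{equation}
In particular, for fixed $\kappa\in(0,1)$ and $x>0$, one has $\risk\to\min\{1,2x\}$ as $R\to\infty$ with $R\le d^\beta$.
\end{theorem}

Since $R\eps^2=\kappa^2x^2$, the two bounds agree up to the factor $1-\delta$ whenever $\kappa^2x\ge2R^{-c}$. The last term of \eqref{eq:upper} shows that some polynomial restriction of this kind is necessary.

In \eqref{eq:risk} the noise may depend on the signal. Replacing it by an independent symmetric noise, and averaging the error, gains only one more factor of two.

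\begin{theorem}[Random noise]\label{thm:random}
Let $k\ge3$, and consider the loss $\mathcal L=\|\tilde\sig-\sig^\star\|_F^2\,\mathbf 1\{\|\bm W\|_\op\le u\}$.
\begin{enumerate}
\item[(i)] There is an estimator with $\E\mathcal L\le\min\{1,x\}$ for every $\sig^\star\in\Cset$ and every noise such that $\bm W$ and $-\bm W$ have the same law.
\item[(ii)] Under the assumptions of \eqref{eq:lower}, with a possibly larger $R_0(k,\beta,\delta)$, there is a centred Gaussian tensor $\bm W$, whose law does not depend on $\sig^\star$, such that $\P\{\|\bm W\|_\op>u\}\le\delta$ and every measurable estimator satisfies
\[
 \sup_{\sig^\star\in\Cset}\E\mathcal L\ge(1-\delta)\min\big\{1,\ x,\ R^{1+c}\eps^2\big\}.
\]
\end{enumerate}
\end{theorem}

The assumption $\kappa<1$ cannot be dropped, because orthogonal signals obey the matrix rate (Theorem~\ref{thm:highsnr}). Table~\ref{tab} compares the cases.

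\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Setting & Squared error & Reference\\
\midrule
Profile MLE & at most $4x$ & \citet{ADD}\\
Best estimator, $\kappa<1$ & $\min\{1,2x\}$ & Theorem~\ref{thm:main}\\
Best estimator, $\kappa<1$, worst symmetric noise & $\min\{1,x\}$, for $\E\mathcal L$ & Theorem~\ref{thm:random}\\
Best estimator, $\kappa=1$ & $O(x^2)$ & Theorem~\ref{thm:highsnr}(i)\\
\bottomrule
\end{tabular}
\caption{Worst-case errors as $R\to\infty$ with $R\le d^\beta$, for fixed $k\ge3$, $\beta<k/2$, $\kappa$ and $x$.}
\label{tab}
\end{table}

\begin{remark}[Scope]
The Gaussian noise in Theorem~\ref{thm:random}(ii) is not isotropic. For isotropic noise one can use more than the spectral norm. For instance, Dudley's inequality and the covering numbers of \citet{ZK} give an error $O_k(Rd\log(Rd)/\lambda^2)$. Our results show that such additional information is needed to beat the slow rate. The exponent $c$ is small and $R_0$ is large; we have optimized neither. We also do not decide whether the profile MLE itself achieves a constant below $4$.
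\end{remark}

\subsection{Related work and contributions}

\citet{ADDb} complement the tail bounds of \citet{ADD} with lower bounds on the same tail. This settles how well $u$ can be chosen in the range they cover, but it does not address the implication \eqref{eq:source}. For a rank-one signal in isotropic noise, \citet{ADDc} find the sharp minimax constant as $\lambda\to\infty$.

A bound on the spectral norm is a standard noise model for robust tensor decomposition. For orthogonally decomposable tensors, \citet{AGHKT}, \citet{MHG} and \citet{AY} prove perturbation bounds for the individual components. Our statement for $\kappa=1$ is a consequence of such bounds, and we include its proof only for completeness. The extension in \citet{AY} to nearly orthogonal tensors concerns the vectors $t_j$, whereas \eqref{eq:class} constrains only their $k$-th powers.

The matrix inequality $\|\cdot\|_F^2\le\operatorname{rank}(\cdot)\|\cdot\|_\op^2$ is known to fail for tensors. \citet{EU} find the sharp constant at rank two, and \citet{KT} study the ratio of the two norms with no rank constraint. \citet{Derksen} computes the spectral and nuclear norms of the permanent and of matrix multiplication, and we use both tensors. A single tensor with small spectral norm shows that estimation can fail completely. To obtain the slow rate one needs more: signals that are close to each other, that each have a well-conditioned decomposition, and whose differences have nearly the smallest spectral norm allowed by \eqref{eq:rankred}. We know of no earlier construction of this kind.

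Several tools are borrowed. The upper bound $2x$ is the usual soft-thresholding argument \citep{Donoho,KLT}. The prior with one spike among many coordinates is classical for $\ell_1$ balls \citep{DJ}. Multiplicativity of the spectral norm for nonnegative tensors is due to \citet{ZCH}. Limited independence from BCH codes is as in \citet{ABI}, and our use of pairs of code coordinates resembles the pseudorandom graphs of \citet{Alon}.

\medskip\noindent
{\bf Contributions.} \emph{(i)} A construction of such signals at large rank, for every fixed order $k\ge3$ and every coherence below one (Proposition~\ref{prop:hard}). \emph{(ii)} The resulting sharp constants in Theorems~\ref{thm:main} and~\ref{thm:random}. \emph{(iii)} A proof that, as $\eps\to0$ with $R\le d$, a coherence constraint $\kappa<1$ is worth at most a constant factor in the rank and in the error. For large $R$ the error is then at least $R^{5/4}\eps^2$ (Theorem~\ref{thm:highsnr}).

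\subsection{Notation}

The letter $C$ denotes constants that depend only on $k$. The symbol $\E$ with a subscript is a uniform average over a finite set. A tensor is \emph{supported} on a subspace $E$ if it lies in $E^{\otimes k}$, and $\oplus$ denotes a sum of vectors or tensors placed on orthogonal subspaces. The Kronecker product of two tensors of the same order is written $\boxtimes$, so that $t^{\otimes p}\boxtimes s^{\otimes p}=(t\otimes s)^{\otimes p}$. The Frobenius norm is multiplicative for $\boxtimes$.

We use three classical facts.
\begin{itemize}
\item \citep{Banach} If $\ten$ is symmetric, then $|\langle\ten,v_1\otimes\dots\otimes v_k\rangle|\le\|\ten\|_\op\prod_l\|v_l\|$.
\item (Weil; see \citealp[Theorem~5.38]{LN}) Let $q$ be a power of two and $\psi=(-1)^{\operatorname{Tr}}$ the canonical additive character of $\F_q$. If $g\in\F_q[X]$ has odd degree $p$, then $|\sum_{\alpha\in\F_q}\psi(g(\alpha))|\le(p-1)\sqrt q$.
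\item \citep{Bonami} If $Z$ is a polynomial of degree at most $m$ in independent uniform signs, then $\E|Z|^p\le(p-1)^{pm/2}(\E Z^2)^{p/2}$ for $p\ge2$.
\end{itemize}

\section{Well-conditioned signals with spectrally small differences}\label{sec:construction}

The construction has three stages. Section~\ref{sub:seed} gives a tensor $\bm D$ whose spectral norm is too small for a matrix of the same rank, at the price of an ill-conditioned decomposition. Section~\ref{sub:design} gives many different decompositions of one further tensor $\bm B$. Attaching a different one to each component of $\bm D$ yields a decomposition of $\bm D\boxtimes\bm B$ whose Gram matrix is close to the identity outside a small subspace. Section~\ref{sub:repair} repairs that subspace with auxiliary coordinates of negligible length.

\subsection{Kronecker powers of a monomial}\label{sub:seed}

\begin{lemma}[Sums and products]\label{lem:norms}
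For symmetric tensors of order $k$, $\|\bigoplus_i\ten_i\|_\op=\max_i\|\ten_i\|_\op$. If $\ten$ has nonnegative entries, then $\|\ten\boxtimes\ten'\|_\op\le\|\ten\|_\op\|\ten'\|_\op$.
\end{lemma}

\begin{proof}
Split a unit vector $\theta$ into blocks $\theta_i$. The first claim follows from $\sum_i\|\theta_i\|^k\le1$. For the second, Banach's theorem gives
\[
 |\langle\ten\boxtimes\ten',\theta^{\otimes k}\rangle|
 \le\|\ten'\|_\op\sum_{i_1,\dots,i_k}\tau_{i_1\dots i_k}\|\theta_{i_1}\|\cdots\|\theta_{i_k}\|
 \le\|\ten'\|_\op\|\ten\|_\op.\qedhere
\]
\end{proof}

Put
\[
 \gamma:=\frac{k!}{k^k},\qquad\varrho:=2^{k-1}\gamma .
\]
At $k=2$ we have $\varrho=1$, and passing from $k$ to $k+1$ multiplies $\varrho$ by $2(1+1/k)^{-k}<1$. Hence $\varrho<1$ for $k\ge3$; this is where tensors differ from matrices. Moreover $\log_2\varrho$ is irrational for $k\ge3$. Indeed, an odd prime factor of $k$ divides the denominator of $\gamma$ in lowest terms, and if $k$ has no such factor then $3$ divides the numerator.

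Fix integers $n\ge1$ and $\ell\ge0$. Let $J$ be the group, under coordinatewise multiplication, of the tuples $j=(\xi^1,\dots,\xi^n,\xi')$ with $\xi^i\in\{\pm1\}^k$, $\xi'\in\{\pm1\}^\ell$, and $\xi^i_k=1$ for $i\ge2$. Thus $|J|=2^{(k-1)n+\ell+1}$. The signs $\xi'$ serve only to adjust this cardinality. Define unit vectors $t_j\in\R^{k^n}$, a nontrivial character $\chi_0$ of $J$, and a tensor $\bm D$ by
\[
 t_j:=\bigotimes_{i=1}^n\frac{\xi^i}{\sqrt k},\qquad
 \chi_0(j):=\prod_{i=1}^n\prod_{l=1}^k\xi^i_l,\qquad
 \bm D:=\E_j\big[\chi_0(j)\,t_j^{\otimes k}\big].
\]

\begin{lemma}[The tensor $\bm D$]\label{lem:seed}
One has $\|\bm D\|_\op\le\gamma^n=\|\bm D\|_F^2$, and $\E_j[\chi_0(j)\,t_j^{\otimes p}]=0$ for $0\le p<k$. The vector $\chi_0$ is an eigenvector of $(\langle t_j,t_{j'}\rangle^k)_{j,j'}$ with eigenvalue $|J|\gamma^n=2^{\ell+1}\varrho^n$.
\end{lemma}

\begin{proof}
\step Let $\xi$ be uniform on $\{\pm1\}^k$. The mean of $\xi_1\cdots\xi_k\,\xi_{i_1}\cdots\xi_{i_p}$ vanishes unless each of $1,\dots,k$ occurs an odd number of times among $i_1,\dots,i_p$. This is impossible for $p<k$. Applied to $\xi^1$, it gives the vanishing moments.

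\step The tensor $\bm P=\E[\xi_1\cdots\xi_k\,(\xi/\sqrt k)^{\otimes k}]$ therefore has entry $k^{-k/2}$ at each permutation of $(1,\dots,k)$ and zero elsewhere. So $\|\bm P\|_F^2=\gamma$, and $\|\bm P\|_\op=\gamma$ by the arithmetic--geometric mean inequality. The averaged expression is even in $\xi$, so imposing $\xi_k=1$ does not change $\bm P$. Hence $\bm D=\bm P^{\boxtimes n}$, and Lemma~\ref{lem:norms} applies.

\step The entry $\langle t_j,t_{j'}\rangle^k$ depends only on $jj'$, so the characters of $J$ are eigenvectors. The Rayleigh quotient of $\chi_0$ is $|J|\,\|\bm D\|_F^2$.
\end{proof}

\subsection{Nearly orthogonal decompositions of one tensor}\label{sub:design}

Let $q\ge4$ be a power of two and $m=q-1$. For a sign vector $\xi\in\{\pm1\}^{\F_q^*}$ define the unit vector
\[
 s(\xi):=\frac{(\xi_\alpha\xi_{\alpha'})_{\alpha\ne\alpha'}}{\sqrt{m(m-1)}}\in\R^{m(m-1)} .
\]
Then
\begin{equation}\label{eq:inner}
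 \langle s(\xi),s(\xi')\rangle=\frac{\langle\xi,\xi'\rangle^2-m}{m(m-1)} .
\end{equation}
Set $\bm B_p:=\E_\xi[s(\xi)^{\otimes p}]$ and $\bm B:=\bm B_k$. Let $\mu_k:=\E(g^2-1)^k$ for a standard normal $g$. The cumulant of order $p\ge2$ of $g^2-1$ is $2^{p-1}(p-1)!$, so $\mu_k>1$.

\begin{lemma}[The tensor $\bm B$]\label{lem:B}
As $q\to\infty$, $q^k\|\bm B\|_F^2\to\mu_k$ and $\|\bm B\|_\op\le(1+o(1))\|\bm B\|_F^2$.
\end{lemma}

\begin{proof}
\step By \eqref{eq:inner}, $\|\bm B\|_F^2=(m-1)^{-k}\,\E(Z_m^2-1)^k$, where $Z_m$ is a normalized sum of $m$ independent signs. The moments of $Z_m$ converge to those of $g$.

\step We must bound $(m(m-1))^{-k/2}\,|\E(\xi^\top X\xi)^k|$ over matrices $X$ with zero diagonal and $\|X\|_F\le1$. Since $\bm B$ has nonnegative entries, we may take $X$ nonnegative, and then symmetric. Every mixed moment of independent signs is at most the corresponding Gaussian moment. So $\E(\xi^\top X\xi)^k$ is at most the $k$-th moment of the Gaussian quadratic form with matrix $X$. That form is centred, and its cumulant of order $p\ge2$ is $2^{p-1}(p-1)!\operatorname{tr}X^p$, with $|\operatorname{tr}X^p|\le1$. By the moment--cumulant formula its $k$-th moment is at most $\mu_k$.
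\end{proof}

For $f=(f_1,\dots,f_k)\in\F_q^k$ and $S\subset\F_q^*$ define
\[
 \xi^f_\alpha:=\psi\Big(\sum_{i=1}^kf_i\,\alpha^{2i-1}\Big),\qquad
 z(S):=\Big(\sum_{\alpha\in S}\alpha^{2i-1}\Big)_{1\le i\le k}\in\F_q^k,
\]
so that $\prod_{\alpha\in S}\xi^f_\alpha=\psi(f\cdot z(S))$. Products of sign vectors are taken coordinatewise.

\begin{lemma}[Exact moments]\label{lem:design}
Let $1\le p\le k$. If $0<|S|\le2p$, then one of the first $p$ coordinates of $z(S)$ is nonzero. Consequently, for every sign vector $\phi$ and all fixed $f_{p+1},\dots,f_k$,
\[
 \E_{f_1,\dots,f_p}\big[s(\phi\xi^f)^{\otimes p}\big]=\bm B_p .
\]
\end{lemma}

\begin{proof}
Squaring is additive in $\F_q$. If the first $p$ coordinates of $z(S)$ vanished, all power sums of $S$ of degrees $1,\dots,2p$ would vanish. This contradicts the invertibility of the Vandermonde matrix $(\alpha^i)_{\alpha\in S,\,1\le i\le|S|}$. Each entry of $s(\xi)^{\otimes p}$ is a constant times $\prod_{\alpha\in S}\xi_\alpha$ for some $S$ with $|S|\le2p$. Under both averages, this product has mean $1$ if $S$ is empty and mean $0$ otherwise.
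\end{proof}

Given sign vectors $(\phi^j)_{j\in J}$, put $s_{jf}:=s(\phi^j\xi^f)$. For each $j$ the tensors $s_{jf}^{\otimes k}$ average to $\bm B$. The next lemma says that these decompositions have almost nothing else in common.

\begin{lemma}[Gram matrix of the decompositions]\label{lem:gram}
There are real symmetric $J\times J$ matrices $\Lambda_z$, $z\in\F_q^k$, with
\begin{equation}\label{eq:fourier}
 \langle s_{jf},s_{j'f'}\rangle^k=q^{-k}\sum_z\Lambda_z(j,j')\,\psi(z\cdot f)\,\psi(z\cdot f').
\end{equation}
All entries of $\Lambda_0$ equal $q^k\|\bm B\|_F^2$. For $z\ne0$ one has $|\Lambda_z(j,j)-1|\le Cq^{-1/2}$. The $\phi^j$ can be chosen so that, in addition, $|\Lambda_z(j,j')|\le C|J|\,q^{-1/4}$ for all $z\ne0$ and $j\ne j'$.
\end{lemma}

\begin{proof}
\step \emph{Expansion.} Draw $k$ independent uniform ordered pairs of distinct points of $\F_q^*$. Let $\pi_S$ be the probability that $S$ is the set of points drawn an odd number of times. Then $\langle s(\xi),s(\xi')\rangle^k=\sum_S\pi_S\prod_{\alpha\in S}\xi_\alpha\xi'_\alpha$. This gives \eqref{eq:fourier} with
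\[
 \Lambda_z(j,j')=q^k\sum_{S:\,z(S)=z}\pi_S\prod_{\alpha\in S}\phi^j_\alpha\phi^{j'}_\alpha .
\]
Only sets of even size at most $2k$ occur. By Lemma~\ref{lem:design}, only $S=\emptyset$ contributes to $z=0$, and $\pi_\emptyset=\|\bm B\|_F^2$. A draw that produces $S$ uses at most $k-|S|/2$ points outside $S$. Hence
\begin{equation}\label{eq:piS}
 \pi_S\le Cq^{-k-|S|/2}\le Cq^{-k-1}\qquad(S\ne\emptyset).
\end{equation}

\step \emph{Diagonal entries.} The number $L_z:=\Lambda_z(j,j)$ does not depend on $j$ or on $\phi^j$. Let $K(f)=\langle s(\xi^f),s(\xi^0)\rangle^k=q^{-k}\sum_zL_z\psi(z\cdot f)$. Then $K(0)=1$. For $f\ne0$, Weil's bound and \eqref{eq:inner} give $|K(f)|\le Cq^{-k}$. By Parseval's identity,
\[
 \sum_z(L_z-1)^2=q^k\sum_{f\ne0}K(f)^2\le C .
\]
The law $\pi$ is invariant under $S\mapsto\alpha S$ for $\alpha\in\F_q^*$. So $L_z$ is constant on the orbits of the maps $(z_i)\mapsto(\alpha^{2i-1}z_i)$. The orbit of any $z\ne0$ has at least $(q-1)/(2k-1)$ points. Therefore $(L_z-1)^2\le C/q$.

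\step \emph{Off-diagonal entries.} Take the $\phi^j$ independent and uniform. For $j\ne j'$ and $z\ne0$, the entry $\Lambda_z(j,j')$ is a polynomial of degree at most $2k$ in the independent signs $\phi^j_\alpha\phi^{j'}_\alpha$. By \eqref{eq:piS},
\[
 \E\,\Lambda_z(j,j')^2=q^{2k}\sum_{z(S)=z}\pi_S^2\le Cq^{-1}L_z\le Cq^{-1}.
\]
Bonami's inequality gives $\E\,\Lambda_z(j,j')^{4k}\le Cq^{-2k}$. For some choice of the $\phi^j$, the sum of $\Lambda_z(j,j')^{4k}$ over all $z\ne0$ and $j\ne j'$ is thus at most $C|J|^2q^{-k}$. Taking the $4k$-th root proves the claim.
\end{proof}

\subsection{Repairing the Gram matrix}\label{sub:repair}

Fix such a choice of the $\phi^j$, and set
\[
 v_{jf}:=t_j\otimes s_{jf},\qquad r:=|J|\,q^k,\qquad
 \bm A:=\E_{j,f}\big[\chi_0(j)\,v_{jf}^{\otimes k}\big]=\bm D\boxtimes\bm B,\qquad
 \zeta:=r\|\bm A\|_F^2 .
\]
By Lemmas~\ref{lem:norms}, \ref{lem:seed} and~\ref{lem:B}, as $q\to\infty$ and uniformly in $n$ and $\ell$,
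\begin{equation}\label{eq:A}
 \|\bm A\|_\op\le(1+o(1))\,\|\bm A\|_F^2,\qquad\zeta=(1+o(1))\,\mu_k\,2^{\ell+1}\varrho^n .
\end{equation}

\begin{proposition}[Raising the coherence by a direct summand]\label{prop:block}
Let $q\ge|J|^{k-1}$ and $\nu\in[0,1]$. There is a symmetric tensor $\bm M$ on $\R^{k|J|}$ with $r\|\bm M\|_F^2=\nu$ such that $\bm A\oplus\bm M$ has a decomposition with $r$ terms whose Gram matrix satisfies
\begin{equation}\label{eq:block}
 \lambda_{\min}(\bm G)\ge\Big(1+\frac{k|J|}q\Big)^{-k}\min\big\{1-C|J|^2q^{-1/4},\ \zeta+\nu\big\}.
\end{equation}
\end{proposition}

\begin{proof}
\step \emph{The auxiliary coordinates.} Both $q$ and $|J|$ are powers of two, so there is a map $f_k\mapsto(y_1,\dots,y_{k-1})$ from $\F_q$ onto $J^{k-1}$ with fibres of equal size. Put $y_k:=j\,y_1\cdots y_{k-1}$, so that $y_1\cdots y_k=j$. For fixed $j$ and uniform $f_k$, any $k-1$ of the $y_l$ are independent and uniform. If $j$ is uniform too, all $k$ of them are.

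Let $\widehat J$ be the set of characters of $J$, which take the values $\pm1$. Define $w_\chi\ge0$ by $k!\,r\,w_\chi^{2k}=1$ for $\chi\ne\chi_0$ and $k!\,r\,w_{\chi_0}^{2k}=\nu$. Set
\[
 e_{jf}:=\big(w_\chi\,\chi(y_l)\big)_{\chi\in\widehat J,\ 1\le l\le k},\qquad T_{jf}:=v_{jf}\oplus e_{jf}.
\]
Since $w_\chi^2\le r^{-1/k}\le1/q$, we have
\begin{equation}\label{eq:length}
 1\le\|T_{jf}\|^2\le1+k|J|/q .
\end{equation}

\step \emph{The mixed terms cancel.} Let $0<p<k$ and consider $\E_{j,f}[\chi_0(j)\,v_{jf}^{\otimes p}\otimes e_{jf}^{\otimes(k-p)}]$. We average in three steps. The vector $e_{jf}$ does not depend on $f_1,\dots,f_{k-1}$, and averaging over these turns $v_{jf}^{\otimes p}$ into $t_j^{\otimes p}\boxtimes\bm B_p$ by Lemma~\ref{lem:design}. Each entry of $e_{jf}^{\otimes(k-p)}$ involves at most $k-1$ of the $y_l$, so its average over $f_k$ does not depend on $j$. The remaining average over $j$ is zero by Lemma~\ref{lem:seed}. Hence
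\[
 \E_{j,f}\big[\chi_0(j)\,T_{jf}^{\otimes k}\big]=\bm A\oplus\bm M,\qquad
 \bm M:=\E_{j,f}\big[\chi_0(j)\,e_{jf}^{\otimes k}\big].
\]
Now $\chi_0(j)=\prod_l\chi_0(y_l)$ and $\chi_0$ is nontrivial. So $\bm M$ has entry $w_{\chi_0}^k$ at the permutations of $((\chi_0,1),\dots,(\chi_0,k))$ and zero elsewhere. Thus $r\|\bm M\|_F^2=\nu$.

\step \emph{The main coordinates.} For real coefficients $a=(a_{jf})$ put
\[
 \hat a_z(j):=q^{-k/2}\sum_fa_{jf}\,\psi(z\cdot f),\qquad b_\chi:=r^{-1/2}\sum_{j,f}a_{jf}\,\chi(j).
\]
The $b_\chi$ are the Fourier coefficients of $\hat a_0$, so $\|a\|^2=\sum_\chi b_\chi^2+\sum_{z\ne0}\|\hat a_z\|^2$. By \eqref{eq:fourier},
\[
 \Big\|\sum_{j,f}a_{jf}v_{jf}^{\otimes k}\Big\|_F^2
 =\sum_z\sum_{j,j'}\hat a_z(j)\,\hat a_z(j')\,\langle t_j,t_{j'}\rangle^k\Lambda_z(j,j').
\]
The matrix of the term $z=0$ is positive semidefinite. By Lemmas~\ref{lem:seed} and~\ref{lem:gram} it has the eigenvector $\chi_0$, with eigenvalue $q^k\|\bm B\|_F^2\,|J|\gamma^n=\zeta$. For $z\ne0$ we use Lemma~\ref{lem:gram} and Gershgorin's theorem. This gives
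\begin{equation}\label{eq:mainpart}
 \Big\|\sum_{j,f}a_{jf}v_{jf}^{\otimes k}\Big\|_F^2\ge\zeta\,b_{\chi_0}^2+\big(1-C|J|^2q^{-1/4}\big)\sum_{z\ne0}\|\hat a_z\|^2 .
\end{equation}

\step \emph{The missing directions.} For each $\chi$, the tensor $\sum a_{jf}T_{jf}^{\otimes k}$ has the entry $w_\chi^k\sqrt r\,b_\chi$ at each of the $k!$ permutations of $((\chi,1),\dots,(\chi,k))$. These entries are distinct from those counted in \eqref{eq:mainpart}. They add $\nu b_{\chi_0}^2+\sum_{\chi\ne\chi_0}b_\chi^2$ to the squared norm. Therefore
\[
 \Big\|\sum_{j,f}a_{jf}T_{jf}^{\otimes k}\Big\|_F^2\ge\min\big\{1-C|J|^2q^{-1/4},\ \zeta+\nu\big\}\,\|a\|^2 .
\]
Normalizing the $T_{jf}$ and using \eqref{eq:length} proves \eqref{eq:block}.
\end{proof}

\subsection{The hard signals}

Because $\bm M$ is a direct summand, we can move $\bm A$ to another subspace while keeping $\bm M$ fixed. The resulting signals all have the coherence of Proposition~\ref{prop:block}, and $\bm M$ cancels in their differences. For $0<\beta<k/2$ define
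\begin{equation}\label{eq:c}
 \vartheta:=\min\Big\{\frac1{4k^2},\ \frac13\Big(\frac1\beta-\frac2k\Big)\Big\},\qquad
 c:=\frac{\vartheta\,\log_2(1/\varrho)}{2(k-1)} .
\end{equation}

\begin{proposition}[Hard signals]\label{prop:hard}
Let $k\ge3$, $0<\beta<k/2$, $\delta\in(0,1)$ and $N\ge1$. There is $R_0(k,\beta,\delta,N)$ with the following property. If $R_0\le R\le d^\beta$, $0<\kappa\le1-\delta$ and $0<h\le1$, then there are $\bm V,\bm U_1,\dots,\bm U_N\in\mathcal T(k,d)$, supported on mutually orthogonal subspaces, such that for every $i$
\begin{equation}\label{eq:hard}
 \sig_i:=\bm V+\sqrt h\,\bm U_i\in\Cset,\qquad\|\bm U_i\|_F=1,\qquad
 \|\bm U_i\|_\op^2\le(1+\delta)\,\frac{\max\{h\kappa^2,R^{-c}\}}R .
\end{equation}
\end{proposition}

\begin{proof}
Let $\zeta_0:=\max\{h\kappa^2,R^{-c}\}\le1$. All estimates below hold for large $R$, uniformly in $h$ and $\kappa$.

\step \emph{Choice of $n$ and $\ell$.} Let $n_1\ge1$ be the least integer with $2\mu_k\varrho^{n_1}\le\zeta_0$. As $\log_2\varrho$ is irrational, there is $n_2(k,\delta)$ such that any $n_2$ consecutive multiples of it, taken modulo $1$, meet every arc of length $\log_2\frac{1+3\delta/4}{1+\delta/2}$. So there are integers $n\in[n_1,n_1+n_2]$ and $\ell$ with
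\begin{equation}\label{eq:tune}
 (1+\delta/2)\,\zeta_0\le\mu_k\,2^{\ell+1}\varrho^n\le(1+3\delta/4)\,\zeta_0 .
\end{equation}
The definition of $n_1$ forces $1\le2^\ell\le2\varrho^{-n_2-1}$. Hence $|J|$ is at most a constant depending on $(k,\delta)$ times $\zeta_0^{-(k-1)/\log_2(1/\varrho)}\le R^{\vartheta/2}$. Thus $|J|\le R^\vartheta$.

\step \emph{Choice of $q$.} Let $q$ be the largest power of two with $r=|J|q^k\le R^{1-\vartheta}$. Then $q\ge\frac12R^{(1-2\vartheta)/k}$. Since $\vartheta\max\{k-1,8\}\le\frac2{3k}<\frac{1-2\vartheta}k$, we have $q\ge|J|^{k-1}$ and $|J|^2q^{-1/4}\to0$. By \eqref{eq:A} and \eqref{eq:tune},
\begin{equation}\label{eq:zeta}
 (1+\delta/3)\,\zeta_0\le\zeta\le(1+4\delta/5)\,\zeta_0 .
\end{equation}

\step \emph{Coherence.} Apply Proposition~\ref{prop:block} with $\nu:=\max\{0,(1+\delta/3)\kappa^2-\zeta\}\le1$. Since $\zeta+\nu\ge(1+\delta/3)\kappa^2$ and $\kappa\le1-\delta$, the right side of \eqref{eq:block} is at least $\kappa^2$. By \eqref{eq:zeta}, we also have $\zeta/(\zeta+\nu)\ge h$.

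Let $b:=\lfloor(R-1)/r\rfloor$, so that $br=(1-o(1))R$ and $b\le2^kR^\vartheta$. Take $b$ orthogonal copies of $\bm A\oplus\bm M$ and one further orthogonal unit vector $e_0$, and put
\[
 \bm\Sigma:=\bm A^{\oplus b}\oplus\bm M^{\oplus b}\oplus a_0\,e_0^{\otimes k}.
\]
Because $\zeta/(\zeta+\nu)\ge h$, we can choose $a_0\ge0$ with $\|\bm A^{\oplus b}\|_F^2=h\|\bm\Sigma\|_F^2$. The tensor $\bm\Sigma$ has a decomposition with at most $br+1\le R$ terms. Its Gram matrix is block diagonal, with least eigenvalue at least $\kappa^2$.

\step \emph{Conclusion.} Let $\bm V:=(\bm M^{\oplus b}\oplus a_0e_0^{\otimes k})/\|\bm\Sigma\|_F$. Let $\bm U_1,\dots,\bm U_N$ be copies of $\bm A^{\oplus b}/\|\bm A^{\oplus b}\|_F$ on $N$ further orthogonal subspaces. Each $\sig_i$ is an isometric copy of $\bm\Sigma/\|\bm\Sigma\|_F$. By Lemma~\ref{lem:norms}, \eqref{eq:A} and \eqref{eq:zeta},
\[
 \|\bm U_i\|_\op^2=\frac{\|\bm A\|_\op^2}{b\|\bm A\|_F^2}\le(1+o(1))\,\frac\zeta{br}\le(1+\delta)\,\frac{\zeta_0}R .
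\]
Finally $k^n\le|J|$, so the total dimension used is at most
\[
 b\,(Nk^nq^2+k|J|)+1\le CNR^{2\vartheta+2/k}\le R^{1/\beta}\le d.\qedhere
\]
\end{proof}

\begin{remark}[Sharpness of the rank reduction]
Take $h=1$ and $R^{-c}\le\kappa^2\le(1-\delta)^2$ in Proposition~\ref{prop:hard}. Then $\bm V=0$, and $\ten=\sig=\bm U_1$ gives equality in \eqref{eq:rankred} up to the factor $\sqrt{1+\delta}$. So the constant $\sqrt R/\kappa$ is asymptotically optimal at every fixed order $k\ge3$, even when $\ten=\sig$.
\end{remark}

\section{Statistical analysis under spectrally bounded noise}

\subsection{Upper bounds}

\begin{proof}[Proof of \eqref{eq:upper} and of Theorem~\ref{thm:random}(i)]
\step The zero estimator has error $1$.

\step Put $\bm y=\bm Y/\lambda$ and $\bm w=\bm W/\lambda$. Let $\bm z$ be the Frobenius projection of $\bm y$ onto the convex set $\{\|\cdot\|_\op\le\eps\}$, and let $\tilde\sig:=\bm y-\bm z$. If $\|\bm W\|_\op\le u$, then $\bm w$ belongs to this set, so $\langle\tilde\sig,\bm w-\bm z\rangle\le0$. As $\tilde\sig-\sig^\star=\bm w-\bm z$, inequality \eqref{eq:rankred} gives
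\[
 \|\tilde\sig-\sig^\star\|_F^2\le\langle\sig^\star,\bm z-\bm w\rangle\le x-\langle\sig^\star,\bm w\rangle\le2x .
\]
For symmetric noise, $\langle\sig^\star,\bm w\rangle\mathbf 1\{\|\bm W\|_\op\le u\}$ has mean zero, so $\E\mathcal L\le x$.

\step Let $\tilde\sig$ instead be any element of $\Cset$ with $\|\bm y-\tilde\sig\|_\op\le\eps$. One exists when $\|\bm W\|_\op\le u$. This estimator shows that
\begin{equation}\label{eq:modulus}
 \risk\le\sup\big\{\|\sig-\sig'\|_F^2:\ \sig,\sig'\in\Cset,\ \|\sig-\sig'\|_\op\le2\eps\big\}.
\end{equation}
Such a difference is supported on a subspace of dimension at most $2R$. In an orthonormal basis of that subspace it has at most $(2R)^{k-1}$ fibres. By Banach's theorem each has length at most $2\eps$. This gives the last term of \eqref{eq:upper}.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of \eqref{eq:lower}]
Apply Proposition~\ref{prop:hard} with $\delta/2$ in place of $\delta$, with $N=\lceil2/\delta\rceil$, and with
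\[
 h:=\frac{\min\{1,\,2x,\,R^{1+c}\eps^2\}}{1+\delta/2}.
\]
By \eqref{eq:hard},
\[
 h\|\bm U_i\|_\op^2\le(1+\delta/2)\max\Big\{\frac{h^2\kappa^2}R,\ \frac h{R^{1+c}}\Big\}\le4\eps^2 .
\]
Consider the single observation $\bm Y=\lambda\big(\bm V+\frac12\sqrt h\sum_i\bm U_i\big)$. For each $i$,
\[
 \bm Y-\lambda\sig_i=\frac{\lambda\sqrt h}2\Big(\sum_{i'\ne i}\bm U_{i'}-\bm U_i\Big).
\]
By Lemma~\ref{lem:norms} this has spectral norm at most $\lambda\eps=u$. So $\bm Y$ is compatible with each of the $N$ signals. The $\bm U_i$ are orthonormal, and the average squared distance to the $\sig_i$ is smallest at their mean. Any value $\tilde\sig(\bm Y)$ therefore satisfies
\[
 \max_i\|\tilde\sig(\bm Y)-\sig_i\|_F^2\ge\frac1N\sum_i\|\tilde\sig(\bm Y)-\sig_i\|_F^2\ge h\Big(1-\frac1N\Big).
\]
Since $(1-\delta/2)/(1+\delta/2)\ge1-\delta$, this is \eqref{eq:lower}. For fixed $\kappa$ and $x$ we have $R^{1+c}\eps^2=R^c\kappa^2x^2\to\infty$, which gives the limit in Theorem~\ref{thm:main}.
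\end{proof}

\subsection{A Gaussian noise with the slow rate}

\begin{proof}[Proof of Theorem~\ref{thm:random}(ii)]
Let $\delta'=\delta/8$, and let $N$ be large, depending only on $\delta$. Apply Proposition~\ref{prop:hard} with $\delta'$ and $h:=(1+\delta')^{-3}\min\{1,x,R^{1+c}\eps^2\}$. As above, $\sqrt h\,\|\bm U_i\|_\op\le\eps/(1+\delta')$. With independent standard normal $g_i$, set
\[
 \bm W:=\frac{\lambda\sqrt h}\mu\sum_{i=1}^Ng_i\bm U_i,\qquad\mu:=\frac{\sqrt{2\log N}}{1+\delta'} .
\]

\step By Lemma~\ref{lem:norms}, $\P\{\|\bm W\|_\op>u\}\le p_N:=\P\{\max_i|g_i|>\sqrt{2\log N}\}$. A union bound gives $p_N\le(\pi\log N)^{-1/2}$.

\step Let $I$ be uniform on $\{1,\dots,N\}$, independent of $\bm W$, and let $\sig^\star=\sig_I$. Observing $\bm Y$ amounts to observing the numbers $\mu\mathbf 1\{i=I\}+g_i$. Let $\Pi_i$ be the posterior probability of $i$. The Bayes risk for the squared error is $h(1-\E\sum_i\Pi_i^2)=h(1-\E\Pi_I)$. Moreover
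\[
 \Pi_I\le\exp\Big(\mu\big(\mu+g_I-\max_{i\ne I}g_i\big)\Big).
\]
Since $\max_{i\ne I}g_i/\sqrt{2\log N}\to1$ in probability, $\Pi_I\to0$ in probability, and so $\E\Pi_I\to0$.

\step Projecting an estimator onto the convex hull of the $\sig_i$ does not increase its distance to any $\sig_i$, and makes its squared error at most $2h$. So every estimator has $\E\mathcal L\ge h(1-\E\Pi_I-2p_N)$ under this prior. Choose $N$ with $\E\Pi_I+2p_N\le\delta/2$, and note that $(1-\delta/2)(1+\delta')^{-3}\ge1-\delta$.
\end{proof}

\section{The fast-rate regime}

When $\eps\to0$ with the other parameters fixed, \eqref{eq:upper} gives a fast rate. Its constant still separates $\kappa=1$ from every $\kappa<1$. Let $\mathcal A_k(R)$ be the supremum of $\|\ten\|_F^2/\|\ten\|_\op^2$ over the nonzero real symmetric tensors of order $k$ and rank at most $R$, in any dimension and with no coherence constraint. Let $\omega$ be the exponent of matrix multiplication over $\R$. Thus the product of two $n\times n$ matrices has tensor rank $n^{\omega+o(1)}$, and $\omega<2.376$ by \citet{CW}.

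\begin{theorem}[Orthogonal and non-orthogonal signals]\label{thm:highsnr}
Let $k\ge3$.
\begin{enumerate}
\item[(i)] If $\kappa=1$, then $\risk\le CR\eps^2=Cx^2$ for all $R$, $d$ and $\eps$.
\item[(ii)] If $\kappa<1$, there is $L=L(k,\kappa)$ such that, for $L\le R\le d$,
\[
 \mathcal A_k(\lfloor R/L\rfloor)\le\liminf_{\eps\to0}\frac\risk{\eps^2}\le\sup_{\eps>0}\frac\risk{\eps^2}\le4\mathcal A_k(2R).
\]
The left side is at least $R^{3/\omega-o(1)}$ as $R\to\infty$, hence at least $R^{5/4}$ for large $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is proved in Appendix~\ref{app:deferred}. The upper bound in (ii) follows from \eqref{eq:modulus}. For the lower bound we realize an arbitrary low-rank tensor as a difference of well-conditioned ones.

\step Let $s_f:=s(\xi^f)$. By \eqref{eq:fourier}, the eigenvalues of $(\langle s_f,s_{f'}\rangle^k)_{f,f'}$ are the numbers $L_z$. By Lemmas~\ref{lem:B} and~\ref{lem:gram}, we can fix $q=q(k,\kappa)\ge2^{k-1}$ for which they all exceed $\kappa^2$. Set $L:=2q^k$.

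Choose functions $\varphi_\pm:\F_q\to\R$ such that, for uniform $f_k$, $\varphi_\pm(f_k)$ has the law of a sum of $k$ uniform signs conditioned to have product $\pm1$. By the first step of the proof of Lemma~\ref{lem:seed}, these two laws have the same moments of order less than $k$, and their $k$-th moments differ by $2\,k!$.

\step Let $\ten=\sum_{i\le R/L}a_i\theta_i^{\otimes k}\ne0$. Place copies $s_f^{(i)}$ of the family $(s_f)$ in subspaces orthogonal to each other and to all the $\theta_i$. For $\eta\ge0$ put
\[
 \bm\Sigma_\pm:=\sum_ia_i\,\E_f\Big[\big(s^{(i)}_f+\eta\,\varphi_\pm(f_k)\,\theta_i\big)^{\otimes k}\Big].
\]
Expand the power. A term with $p$ factors $s_f^{(i)}$, where $0<p<k$, does not depend on the choice of sign, by Lemma~\ref{lem:design} and the equality of moments. Neither does the term $p=k$. Hence $\bm\Sigma_+-\bm\Sigma_-=2\,k!\,\eta^k\ten$. At $\eta=0$ the Gram matrices are block diagonal with least eigenvalue above $\kappa^2$, and this lower bound persists for small $\eta$.

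\step Let $\sig$ and $\sig'$ be the normalizations of $\bm\Sigma_+\oplus\bm\Sigma_-$ and $\bm\Sigma_-\oplus\bm\Sigma_+$, which have equal norms. Each has at most $R$ terms, and together they use at most $2(q^2+1)R/L\le d$ dimensions. So both lie in $\Cset$ for small $\eta$. Their difference is a multiple of $\ten\oplus(-\ten)$. It depends continuously on $\eta$ and vanishes only at $\eta=0$. For every small $\eps$ we can therefore choose $\eta$ with $\|\sig-\sig'\|_\op=2\eps$. The observation $\lambda(\sig+\sig')/2$ is then compatible with both signals, so
\[
 \risk\ge\tfrac14\|\sig-\sig'\|_F^2=2\eps^2\,\|\ten\|_F^2/\|\ten\|_\op^2 .
\]
Letting $\eps\to0$ and then taking the supremum over $\ten$ proves the lower bound.

\step Finally let $\ten$ be the tensor of the form $\operatorname{tr}(XYZ)\,y_4\cdots y_k$, where $X,Y,Z$ are $n\times n$ matrices of variables. It is a sum of $n^3$ distinct squarefree monomials, so $\|\ten\|_F^2=n^3/k!$. Since $|\operatorname{tr}(XYZ)|\le\|X\|_F\|Y\|_F\|Z\|_F$, we have $\|\ten\|_\op\le1$. The form is a sum of $n^{\omega+o(1)}$ products of $k$ linear forms, and by polarization each product is a combination of $2^{k-1}$ $k$-th powers. Hence $\mathcal A_k(R)\ge R^{3/\omega-o(1)}$.
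\end{proof}

\begin{remark}[The remaining gap]
The growth exponent of $\mathcal A_k(R)$ in $R$ lies between $3/\omega$ and $k-1$, and we do not determine it. Likewise, Theorem~\ref{thm:main} shows that the slow rate ends at a polynomial scale of $\kappa^2x$, but does not identify the exponent.
\end{remark}

\appendix

\section{Deferred proof}\label{app:deferred}

\begin{proof}[Proof of Theorem~\ref{thm:highsnr}(i)]
A Gram matrix with unit diagonal and least eigenvalue $1$ is the identity. So let $\sig=\sum_ja_jt_j^{\otimes k}$ and $\sig'=\sum_ib_iv_i^{\otimes k}$, where $(t_j)$ and $(v_i)$ are orthonormal families of size at most $R$. Put $\eta=\|\sig-\sig'\|_\op$. By \eqref{eq:modulus}, it suffices to show that $\|\sig-\sig'\|_F\le C\sqrt R\,\eta$.

\step Suppose $|a_j|>3\eta$. Contract both tensors with $t_j^{\otimes(k-2)}$. By Banach's theorem, the matrices $a_jt_jt_j^\top$ and $\sum_ib_i\langle v_i,t_j\rangle^{k-2}v_iv_i^\top$ differ by at most $\eta$ in operator norm. Weyl's inequality gives an index $i$ with
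\begin{equation}\label{eq:weyl}
 |b_i\langle v_i,t_j\rangle^{k-2}-a_j|\le\eta .
\end{equation}
Apply both matrices to $v_i$ and project onto $t_j^\perp$. This gives $(|a_j|-\eta)\sin\angle(t_j,v_i)\le\eta$, hence
\begin{equation}\label{eq:angle}
 \sin\angle(t_j,v_i)\le\frac{3\eta}{2|a_j|}<\frac12 .
\end{equation}
The same holds with the roles of $\sig$ and $\sig'$ exchanged.

\step Call $t_j$ and $v_i$ matched if $\sin\angle(t_j,v_i)<1/2$. By orthonormality, each vector has at most one partner. By the first step, unmatched terms have coefficients at most $3\eta$ in absolute value. Their total contribution to $\|\sig-\sig'\|_F$ is at most $6\sqrt R\,\eta$.

\step Relabel the matched pairs as $(t_j,v_j)$, and change signs so that $\langle t_j,v_j\rangle>0$. Then $|a_j-b_j|+|a_j|\,\|t_j-v_j\|\le C\eta$. This is clear if both coefficients are at most $3\eta$ in absolute value, and otherwise it follows from \eqref{eq:weyl} and \eqref{eq:angle}. The matched part of $\sig-\sig'$ equals
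\[
 \sum_j(a_j-b_j)\,v_j^{\otimes k}+\sum_{l=0}^{k-1}\sum_ja_j\,t_j^{\otimes l}\otimes(t_j-v_j)\otimes v_j^{\otimes(k-1-l)} .
\]
In each of these $k+1$ sums over $j$, the terms are pairwise orthogonal and have norm at most $C\eta$. Each sum therefore has norm at most $C\sqrt R\,\eta$.
\end{proof}

\section{List of notations}

\begin{center}
\begin{tabular}{p{2.8cm}p{11.5cm}}
$\Cset$ & Unit tensors with a decomposition \eqref{eq:class} of at most $R$ terms.\\
$u,\ \eps,\ x$ & Bound on $\|\bm W\|_\op$; $\eps=u/\lambda$; $x=\sqrt R\,\eps/\kappa$.\\
$\risk,\ \mathcal L$ & Minimax error \eqref{eq:risk}; loss in Theorem~\ref{thm:random}.\\
$\gamma,\ \varrho,\ \mu_k$ & $k!/k^k$; $2^{k-1}\gamma$; $\E(g^2-1)^k$.\\
$J,\ \chi_0,\ \bm D$ & Index group, signs and tensor of Section~\ref{sub:seed}.\\
$q,\ s_{jf},\ \bm B$ & Field size, vectors and tensor of Section~\ref{sub:design}.\\
$\bm A,\ \bm M,\ r,\ \zeta$ & $\bm D\boxtimes\bm B$; the added summand; $|J|q^k$; $r\|\bm A\|_F^2$.\\
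$\mathcal A_k(R)$ & Supremum of $\|\ten\|_F^2/\|\ten\|_\op^2$ at rank at most $R$.
\end{tabular}
\end{center}

\end{document}
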